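# Random Matrix Statistics at the Edge of the Quenched Dirac Spectrum on Long Lattices at Infinite Coupling and Large Chemical Potential

Claude

*Autonomous unpublished manuscript*

**Abstract.** We derive the microscopic statistics of the complex eigenvalues of the staggered Dirac operator in four-dimensional $SU(N_c)$ lattice gauge theory, for fixed $N_c\ge3$ and in the limit of infinite volume. The theory is quenched, the gauge coupling is infinite, the chemical potential $\mu$ is large but fixed, and the lattice $L^3\times T$ has $T/L^3\to\tau\in(0,\infty)$. We consider the eigenvalues near the real point $m$ at which the pion mass equals $2\mu$. They converge in distribution to the determinantal edge process of critical products of Ginibre matrices, translated by an independent Gaussian variable. Given the translation, the limiting density has the factorized form produced by the replica limit of the Toda lattice equation. Besides the pion mass, the limit depends on two constants, and both are strictly positive. Along suitable sequences with $T/L^3\to0$ we obtain Ginibre statistics, with an edge that is wider than the edge of the Ginibre ensemble.

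## I. Introduction

The density of the complex eigenvalues of a Dirac operator $D$ is the Laplacian of a quenched free energy,
$$\rho(z)=\frac1\pi\,\partial_z\partial_{\bar z}\,\mathbb E\log|\det(D-z)|^2. \tag{1}$$
Splittorff and Verbaarschot [1] computed it from the partition functions $Z_n=\mathbb E|\det(D-z)|^{2n}$. In the low-energy effective theory these obey a Toda lattice equation in $n$. Up to an explicit factor, the limit $n\to0$ of that equation gives
$$\rho\propto Z_1Z_{-1}. \tag{2}$$
This reproduced the density of weakly non-Hermitian matrices [2, 3] and predicted the microscopic density of quenched QCD at nonzero chemical potential. The higher correlation functions were later found from a two-matrix model [4, 5].

The passage from the gauge theory to a matrix model rests on a symmetry argument, which makes three predictions. The spectrum ends at the quark mass for which $m_\pi=2\mu$ [6, 7, 8]. Its local statistics are those of non-Hermitian random matrices. The gauge dynamics enter only through a few constants. Simulations support this picture [9, 10].

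The rigorous results concern other models. Universality has been proved for dense matrices, both at weak non-Hermiticity [11, 12] and at the edge of the circular law [13]. It has also been proved for Hermitian band matrices whose band grows as a power of the size [14]. Closest to the present work are the results on long matrix products. Liu and Wang [15] found the local eigenvalue processes of several exactly solvable products, and Ahn [16] proved universality of the largest singular values for unitarily invariant factors. A lattice Dirac operator has a bounded number of entries in each row and only a local invariance. We know of no earlier proof of a random matrix limit for its complex eigenvalues at fixed $N_c$ and diverging volume.

Here we prove a microscopic version of the three predictions at the edge of the spectrum. The result covers $SU(3)$ in four dimensions. It requires the quenched theory at infinite coupling, a large fixed $\mu$, and a time extent comparable to the spatial volume, as in the $\delta$-regime [17]. The factorization (2) holds after one Gaussian variable, which moves the whole edge, has been fixed. This variable is absent from the matrix models, and we show that its variance does not vanish.

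The limit involves log-normal variables, whose moments do not determine them, so the proof does not use replicas. We cut the lattice into slabs. The mean square of the quark propagator of a slab is computed by an Ornstein–Zernike renewal argument [18]. Its fluctuations are bounded by a martingale argument of the kind used for directed polymers at weak disorder [19]. Plaquettes force its singular values to decay exponentially. The main step shows that one layer of temporal links between two long slabs acts as a full Ginibre matrix. Harmonic analysis on $GL(k,\mathbb C)$, as in [16, 20], then identifies the limit. As in [21], the eigenvalues are controlled through the convergence of a determinant as a random analytic function.

Section II states the result and relates it to the Toda lattice equation. Section III treats a single slab. In Section IV we join slabs and complete the proof. Section V contains concluding remarks. Conventions are collected in Appendix A, and the two constants are calculated in Appendix B.

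## II. The Microscopic Spectrum at the Edge

### A. The Lattice Theory

Let $L$ and $T$ be even, and put $v=L^3$ and $N=N_cv$. The links of $\mathbb Z_T\times\mathbb Z_L^3$ are independent and Haar distributed in $SU(N_c)$. A field is a sequence of layers $\psi_t\in\ell^2(\mathbb Z_L^3;\mathbb C^{N_c})$ with $\psi_{t+T}=-\psi_t$. The staggered operator, without the customary factor $\frac12$, is
$$\begin{aligned}(D\psi)_t&=B_t\psi_t+e^{-\mu}U_t^\dagger\psi_{t+1}-e^{\mu}U_{t-1}\psi_{t-1},\\ (B_t\psi)(x)&=\sum_{j=1}^3\eta_j(t,x)\big[U_j(t,x)\psi(x+\hat\jmath)-U_j(t,x-\hat\jmath)^\dagger\psi(x-\hat\jmath)\big].\end{aligned}\tag{3}$$
Here $U_t$ is the block diagonal matrix of temporal links and $\eta_j=(-1)^{t+x_1+\dots+x_{j-1}}$. The spectrum is symmetric under $z\to-z$, so the eigenvalues are the zeros of $\det(D+z)$.

The pion mass is defined at $\mu=0$ on $\mathbb Z\times\mathbb Z_L^3$ by
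$$m_\pi(m)=-\lim_{L\to\infty}\lim_{t\to\infty}\frac1t\log\mathbb E\big\|(D+m)^{-1}(t,0)\big\|_{\rm HS}^2. \tag{4}$$
We will see that for large $m$ it exists, is analytic and increasing, and equals $2\log m+8m^{-2}+O(m^{-3})$. Every large $\mu$ is therefore of the form $m_\pi(m)/2$.

### B. The Limiting Process

For $\gamma>0$ let $\mathcal P_\gamma$ be the determinantal process on $\mathbb C/2\pi i\mathbb Z$ with kernel
$$K_\gamma(w,w')=\frac{e^{-[({\rm Re}\,w)^2+({\rm Re}\,w')^2]/\gamma}}{\sqrt{2\pi^3\gamma}}\sum_{k=\frac12,\frac32,\dots}e^{-\gamma k^2/2-k(w+\bar w')} \tag{5}$$
with respect to area. We lift it periodically to $\mathbb C$. Up to a translation by $\gamma/4$, this is the critical edge process of [15].

**Theorem.** *Let $N_c\ge3$. There is $m_0$ such that for every $m\ge m_0$ there are constants*
$$b=\frac{30}{N_c\,m^4}+O(m^{-5}),\qquad 0<a=O(m^{-5}), \tag{6}$$
*depending only on $m$ and $N_c$, with the following property. Put $\mu=m_\pi(m)/2$, and let $L,T\to\infty$ through even values with $T/L^3\to\tau\in(0,\infty)$. If $z_j$ are the eigenvalues of (3), the points*
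$$w_j=\tfrac12\,m_\pi'(m)\,T\,(z_j-m) \tag{7}$$
*converge in distribution, in the vague topology, to $\Theta+\mathcal P_{b\tau}$. Here $\Theta$ is an independent real Gaussian variable with mean $-a\tau/4$ and variance $a\tau/4$.*

**Corollary.** *For the same $N_c$, $m$ and $\mu$ there is a sequence of even $T=T(L)$ with $T/L^3\to0$ and the following property. The points $u_j=\frac12m_\pi'(m)\sqrt{L^3T/b}\,(z_j-m)$ converge in distribution to the Ginibre edge process, with kernel*
$$\frac1{2\pi}\,e^{u\bar u'-|u|^2/2-|u'|^2/2}\,{\rm erfc}\Big(\frac{u+\bar u'}{\sqrt2}\Big), \tag{8}$$
*translated by an independent centered real Gaussian variable of variance $a/4b$. For some $R_L\to\infty$, the points $u_j+R_L$ converge in distribution to the infinite Ginibre process.*

### C. Factorization and the Toda Lattice Equation

The density of $\mathcal P_\gamma$ is
$$\rho=\frac1\pi Z_1Z_{-1},\qquad Z_1=\sum_{k=\frac12,\frac32,\dots}e^{-\gamma k^2/2-k(w+\bar w)},\qquad Z_{-1}=\frac{e^{-(w+\bar w)^2/2\gamma}}{\sqrt{2\pi\gamma}}. \tag{9}$$
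This is the class A formula of [1]. The bosonic factor is unchanged, and the compact integral in the fermionic factor has become a sum. By the Sylvester identity, the functions $Z_n=\det[\partial_w^i\partial_{\bar w}^jZ_1]_{i,j=0}^{n-1}/\prod_{j<n}j!$ satisfy
$$\partial_w\partial_{\bar w}\log Z_n=n\,\frac{Z_{n+1}Z_{n-1}}{Z_n^2},\qquad n\ge1, \tag{10}$$
and (9) is the formal replica limit of this equation. We do not claim that these $Z_n$ are limits of lattice partition functions.

The average over the translation has a visible effect. In the Corollary the limiting edge process has mean density
$$\frac1{2\pi}\,{\rm erfc}\Big(\sqrt{\tfrac{2b}{a+b}}\;{\rm Re}\,u\Big). \tag{11}$$
At equal bulk density, this edge is wider than the Ginibre edge by the factor $\sqrt{1+a/b}$.

In the variable $z$ the plateau of (11) is $L^3T\,m_\pi'^2/4\pi b$. Formally, with $m_\pi^2=2m\Sigma/F^2$ and $b=1/4F^2$, this is the mean field density of [8]. Thus $b$ takes the place of the pion decay constant, whereas $a$ has no counterpart in the leading order chiral Lagrangian.

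## III. The Quark Propagator of a Slab

We put $\kappa=1/m$ and $p=5/2$. The constants $C$, $c$ and those in $O(\kappa^j)$ depend only on $N_c$. The constants $C_*$, $c_*$ may also depend on $m$ and on other fixed parameters, but never on $L$.

### A. Slabs and Walks

A slab consists of consecutive layers $s+1,\dots,t$. Restrict $D$ at $\mu=0$ to the slab, and gauge its temporal links to $1$. Let $S(t,s)$ be the $(t,s+1)$ block of the inverse of $D+m$ on the slab, with $S(s,s)=1$. Since $\|D\|\le8$, the hopping expansion converges and
$$S(t,s)=\sum_\omega W_\omega. \tag{12}$$
The walks $\omega$ start in layer $s$, step at once to layer $s+1$, stay in the slab and end in layer $t$. The operator $W_\omega$ has a single nonzero $N_c\times N_c$ block, which is $\pm\kappa^{|\omega|}$ times the product of the links along $\omega$.

We use three symmetries.

1. The links are invariant in law under time independent gauge transformations. The mean of a gauge covariant operator is therefore multiplication by a scalar function of $x$.
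2. Translations in space or time, and spatial inversion, only reverse the sign of the hopping in some directions. Conjugation by a function $x\mapsto\pm1$ undoes this and commutes with scalar functions.
3. $S(t,s)^\dagger$ is the operator $S$ of the slab with the layers in reverse order and $B\to-B$. All our estimates therefore hold for $S^\dagger$ as well.

Call $r$ a *cut* of $\omega$ if $\omega$ passes between the layers $r$ and $r+1$ exactly once. The weight factorizes at a cut. The *excess* of a pair of walks from layer $s$ to layer $r$ is $e=|\omega|+|\omega'|-2(r-s)$. If the pair has no common cut in $[s+1,r-1]$, each of these values costs two extra steps. Hence
$$e\ge2(r-s-1),\qquad |\omega|+|\omega'|\le2e+2. \tag{13}$$
At most $C^{e+1}$ such pairs with a common endpoint pass through a given point.

### B. The Pion Mass

For a scalar function $\varphi$ put $P_n\varphi=\mathbb E[S(n,0)^\dagger\varphi\,S(n,0)]$. By the symmetries, $P_n$ is a convolution on $\mathbb Z_L^3$. Let $\hat P_n(q)$ be its multiplier, and let $\epsilon(q)=\sum_j2(1-\cos q_j)$.

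**Lemma 1.** *For small $\kappa$, uniformly in $L$ and $q$,*
$$\begin{gathered}\hat P_n(q)=\lambda(q)^n\big[A(q)+O(\kappa^23^{-n})\big],\qquad A(q)=1+O(\kappa^2),\\ \lambda(0)=\kappa^2\big(1-8\kappa^2+O(\kappa^3)\big),\qquad \lambda(q)/\lambda(0)=1-\kappa^2\epsilon(q)(1+O(\kappa)).\end{gathered}\tag{14}$$

*Proof.* Let $\kappa^{2j}k_j$ be the part of $P_j$ that comes from pairs without a common cut in $[1,j-1]$. Splitting at the last common cut gives $P_n=\sum_{j=1}^n\kappa^{2j}P_{n-j}k_j$. The kernels $k_j$ are real and even. Listing the pairs with $e\le2$ and using (13), we find
$$k_1=1+\kappa^2(\nabla^2-6)+O(\kappa^3),\qquad k_2=-2\kappa^2+O(\kappa^3),\qquad k_j=O\big((C\kappa)^{2j-2}\big)$$
in the norm $\sum_x(1+|x|^2)|k(x)|$.

With $F_q(y)=\sum_j\hat k_j(q)y^j$ we have $\sum_n\kappa^{-2n}\hat P_n(q)y^n=1/(1-F_q(y))$. For $|y|\le5$, $F_q(y)=y+O(\kappa^2)$. Thus $1-F_q$ has exactly one zero $y_q=1+O(\kappa^2)$ in $|y|\le4$, and this zero is simple and real. Moving the Cauchy contour to $|y|=4$ and comparing with $1/(1-y)$ gives the first line of (14), with $\lambda(q)=\kappa^2/y_q$.

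Since $1-\cos q\cdot x\le C|x|^2\epsilon(q)$, we have $F_q(y)-F_0(y)=-\kappa^2\epsilon(q)(1+O(\kappa))$ for $y=1+O(\kappa^2)$. Together with the expansion of $F_0$, this gives the second line. ∎

We write $\lambda=\lambda(0)$ and $A=A(0)$. The layers outside a slab add self-energies of norm $O(\kappa)$ to its first and last layers. By the resolvent identity, the propagator in (4) differs from $S$ only by factors $1+O(\kappa^2)$ on the left and on the right. Therefore $m_\pi=-\lim_L\log\lambda$.

The same proof applies at $q=0$ when $S^\dagger$ and $S$ are evaluated at complex masses $z$ and $z'$ within distance $1$ of $m$. It gives analytic functions $\lambda(\bar z,z')=(\bar zz')^{-1}(1+O(\kappa^2))$ and $A(\bar z,z')=1+O(\kappa^2)$. Pairs of total length below $L/2$ do not feel the periodicity, so these functions converge as $L\to\infty$ with error $O(e^{-cL})$. Complex conjugation of the links shows that $\lambda$ is symmetric in its arguments. Hence
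$$\log\lambda(\bar z,z')=-m_\pi-\tfrac12m_\pi'\,(\bar z+z'-2m)+O\big(|z-m|^2+|z'-m|^2+e^{-cL}\big), \tag{15}$$
with $m_\pi'=2\kappa+O(\kappa^2)>0$.

### C. Fluctuations of the Propagator

Let $\psi_0$ be a source independent of the links, and put $\psi_t=\lambda^{-t/2}S(t,0)\psi_0$. A second source gives $\psi_t'$. We use standard complex Gaussian sources and, in Appendix B, unit vectors on one site. Let $\mathcal F_s$ be generated by the sources and the layers $1,\dots,s$.

A *local observable* of range $R$ at time $t$ is a sum $O=\sum_xO_x$ of gauge covariant operators with the following properties. The operator $O_x$ acts on the sites within distance $R$ of $x$. It depends only on the links within distance $R$ of $x$ in the last $R$ layers. It satisfies $\|O_x\|\le\alpha(x)$ for a deterministic function $\alpha$. Scalar functions are the case $R=0$. For $r\le t-R$ we define the scalar function
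$$\varphi_r=\lambda^{r-t}\,\mathbb E\big[S(t,r)^\dagger O\,S(t,r)\big]. \tag{16}$$

Splitting a walk at its first step into layer $s+1$ gives $S(t,0)=M(t,s)S(s,0)$. Here $M(t,s)$ is defined like $S(t,s)$, except that its walks may use all the layers $1,\dots,t$. Sort the pairs in $M^\dagger OM$ by their first common cut $r\in[s+1,t-R]$, counting $r=t$ as a cut when $R=0$. The part after the cut is independent of $\mathcal F_r$, and its mean is given by (16). For $s<t$ and $\mathcal F_s\subset\mathcal F'\subset\mathcal F_{s+1}$ we obtain
$$\mathbb E[\psi_t^\dagger O\psi_t'\,|\,\mathcal F']=\psi_s^\dagger\,\mathbb E[\Xi_s|\mathcal F']\,\psi_s', \tag{17}$$
$$\Xi_s=\sum_{r=s+1}^{t-R}\lambda^{s-r}{\sum}'\,W_\omega^\dagger\varphi_rW_{\omega'}+\lambda^{s-t}{\sum}''\,W_\omega^\dagger OW_{\omega'}. \tag{18}$$
The sum $\sum'$ runs over the pairs in $M(r,s)$ without a common cut in $[s+1,r-1]$. The sum $\sum''$ runs over the pairs in $M(t,s)$ without a common cut in $[s+1,t-R]$, and it is absent for $R=0$.

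By (13), the terms of the first sum that have excess $e$ and pass through a given point have total norm at most $C(C\kappa)^e\max|\varphi_r(y)|$. The maximum is over $r\le s+1+e/2$ and over $y$ within distance $2e+2$ of the point. In the second sum $e\ge2(t-R-s)$, and the same bound holds with $\alpha$ in place of $\varphi_r$, a prefactor $C_*$, and distance $C(e+R)$. The terms of the first sum with $e\le1$ add up to
$$(\kappa^2/\lambda)\big(\varphi_{s+1}+\kappa[B_{s+1},\varphi_{s+1}]\big). \tag{19}$$

Let $\theta_s(x)$ be the larger of the $L^p$ norms of $|\psi_s(x)|^2$ and $|\psi_s'(x)|^2$.

**Lemma 2.** *Let $F=\psi_t^\dagger\varphi\psi_t'$, where either $\varphi$ is constant, or $\varphi$ is real and $\psi=\psi'$. Then*
$$\big\|F-\mathbb E[F|\mathcal F_u]\big\|_p^2\le\sum_{s=u}^{t-1}\sum_xh_s(x)\,\theta_s(x)^2.$$
*The weights $h_s\ge0$ are deterministic, are translated along with $\varphi$, and satisfy*
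$$\sum_xh_s(x)\le1.6\,\kappa^2\|\nabla\varphi_{s+1}\|^2+C\kappa^4\sum_{r=s+1}^t2^{s-r}\|\varphi_r\|^2. \tag{20}$$

*Proof.* Reveal the links one at a time, layer by layer, and let $d_\ell$ be the martingale differences of $F$. Rio's inequality [22] states that $\|\sum d_\ell\|_p^2\le(p-1)\sum\|d_\ell\|_p^2$ for real martingales and $p\ge2$.

Let $\ell=(x,y)$ be a link of layer $s+1$, with matrix $U$. In the real case, (19) contributes
$$\pm2\kappa(\kappa^2/\lambda)\,\big(\varphi_{s+1}(y)-\varphi_{s+1}(x)\big)\,{\rm Re}\,\psi_s(x)^\dagger U\psi_s(y)$$
to $d_\ell$. The last factor is bounded by $|\psi_s(x)||\psi_s(y)|$. Its conditional variance is $|\psi_s(x)|^2|\psi_s(y)|^2/2N_c$, because $\mathbb E\,U\otimes U=0$ for $N_c\ge3$. Its squared $L^p$ norm is therefore at most $6^{-4/5}\,(\theta_s(x)^2+\theta_s(y)^2)/2$.

The rest of $d_\ell$ comes from pairs with $e\ge2$ that contain $\ell$. By the bound above and the Cauchy–Schwarz inequality, its squared $L^p$ norm is at most
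$$C\kappa^4\sum_{e\ge2}(C\kappa)^{e-2}\sum_{r\le s+1+e/2}\ \sum_{x',y'}|\varphi_r(y')|^2\,\theta_s(x')^2,$$
where $x'$ and $y'$ lie within distance $2e+2$ of $\ell$.

Combine the two parts with $(X+Y)^2\le1.1X^2+11Y^2$ and sum over $\ell$. This gives (20), since $1.1\cdot(p-1)\cdot4\cdot6^{-4/5}<1.58$. For constant $\varphi$ the commutator in (19) vanishes, and we treat the real and imaginary parts of $F$ separately. ∎

The numerical constant in (20) matters, because the first term does not become small with $\kappa$ after summation over time. Take $\varphi=\delta_{x_0}$ and $\psi=\psi'$. Lemma 2 gives
$$\theta_t(x_0)^2\le21\,\big\|\psi_0^\dagger\varphi_0\psi_0\big\|_p^2+1.05\sum_{s<t}\sum_xh_s(x)\theta_s(x)^2. \tag{21}$$
By (14) and Parseval's identity, $1.05\sum_xh_s(x)\le g_{t-s}+C\kappa^4/v$, where
$$g_n=\frac1v\sum_{q\ne0}\big(1.7\kappa^2\epsilon(q)+C\kappa^4\big)\Big(\frac{\lambda(q)}\lambda\Big)^{2n-2}.$$
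In three dimensions $v^{-1}\sum_{q\neq0}1/\epsilon(q)\le C$. For small $\kappa$ we therefore have
$$\sum_{n\ge1}g_n\le0.85+O(\kappa)\le0.9,\qquad g_n\le C_*n^{-3/2}. \tag{22}$$

We normalize the propagator of a slab of $t$ layers by $\hat S=A^{-1/2}\lambda^{-t/2}S(t,0)$. Let $\sigma=(\sigma_1\ge\sigma_2\ge\dots)$ be the singular values of $\hat S/\sqrt N$, continued by zeros and regarded as a diagonal matrix. For an independent $N\times k$ standard Gaussian matrix $\Psi_0$, put
$$\Gamma=N^{-1}\Psi_0^\dagger\hat S^\dagger\hat S\,\Psi_0\ \overset{d}{=}\ G^\dagger\sigma^2G. \tag{23}$$
Here and below, $G$ is an independent array of standard complex Gaussian variables.

**Lemma 3.** *Let $L\le t\le\tau v$, with $\tau$ fixed. For Gaussian sources, $\theta_s(x)\le C_*$ for all $s\le t$. Moreover,*
$$\big\|{\rm Tr}(\hat S\hat S^\dagger)_{xx}\big\|_p\le C_*,\qquad \|\Gamma_{ij}-\delta_{ij}\|_p^2\le C_*\,t/v.$$

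*Proof.* The first term of (21) is at most $C(|\sum_x\varphi_0(x)|+\|\varphi_0\|)^2\le C$. Let $\bar\theta_t$ be the maximum of $\theta_s(x)^2$ over $x$ and $s\le t$. Then $\bar\theta_t\le C+0.9\,\bar\theta_t+C\kappa^4v^{-1}\sum_{s<t}\bar\theta_s$, and Gronwall's inequality bounds $\bar\theta_t$. Averaging $|\psi_t(x)|^2$ over the source gives the bound on $\hat S\hat S^\dagger$. For $\Gamma$, apply Lemma 2 with $\varphi=1/AN$. Then $\|\varphi_r\|^2\le C/v$, and $\mathbb E[\Gamma_{ij}|\mathcal F_0]=\delta_{ij}+O(v^{-1/2})$ in $L^p$. ∎

### D. Equidistribution

The next lemma shows that the spatial average of a local observable depends only on the total norm of the field.

**Lemma 4.** *Let $L\le t\le\tau v$, let the two sources be independent and Gaussian, and let $O$ be a local observable of fixed range $R\ge1$. Put $\langle O\rangle=\mathbb E\,{\rm Tr}\,\hat S^\dagger O\hat S\,/\,\mathbb E\,{\rm Tr}\,\hat S^\dagger\hat S$. Then*
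$$\big\|\psi_t^\dagger O\psi_t'-\langle O\rangle\,\psi_t^\dagger\psi_t'\big\|_2\le C_*L\,\|\alpha\|.$$

*Proof.* We have $|\langle O\rangle|\le C_*v^{-1/2}\|\alpha\|$. We may therefore subtract $\langle O\rangle$ from $O$ and assume $\hat\varphi_0(0)=0$.

Sorting the pairs in (16) by their last common cut $u\in[r,t-R]$ gives
$$\varphi_r=\sum_{u=r}^{t-R}\lambda^{r-u}P_{u-r}f_u,\qquad \|f_u\|\le C_*(C\kappa)^{2(t-R-u)}\|\alpha\|,$$
with scalar functions $f_u$ that do not depend on $r$. By (14), the nonzero Fourier modes of $\varphi_r$ have norm at most $C_*e^{-c_*(t-r)/L^2}\|\alpha\|$. The same formula gives $|\hat\varphi_r(0)-\hat\varphi_0(0)|\le C_*2^{r-t}v^{1/2}\|\alpha\|$. Hence
$$\|\varphi_r\|\le C_*e^{-c_*(t-r)/L^2}\|\alpha\|.$$

Now reveal the links one at a time. By (18) and Lemma 3, the squared $L^2$ norms of the differences in layer $s+1$ add up to at most
$$C_*\sum_{r>s}2^{s-r}\|\varphi_r\|^2+C_*2^{s-t}\|\alpha\|^2.$$
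The sum over $s$ is at most $C_*L^2\|\alpha\|^2$. The initial term $\psi_0^\dagger\varphi_0\psi_0'$ has mean square $N_c\|\varphi_0\|^2$. ∎

### E. Decay of the Singular Values

Let $\hat S(z)$ and $\sigma(z)$ be defined at mass $z$, with the normalization still taken at mass $m$.

**Lemma 5.** *If $\delta v\le t\le\tau v$ and $|z-m|\le C_*/v$, with $\delta,\tau>0$ fixed, then $\mathbb E\,\sigma_k(z)^2\le C_*e^{-c_*k}$ for all $k$.*

*Proof.* By (15) we may normalize with $\lambda(\bar z,z)$ and omit $A$, at the cost of a bounded factor. Since $\mathbb E\sum_j\sigma_j^2\le C_*$, it suffices to consider $k_0\le k\le N$ with $k_0$ large.

Take $O=1$ in (18). The $\varphi_r$ are constants $1+O(\kappa^2)$, and the term with $e=1$ is proportional to $(1/\bar z-1/z)B_{s+1}$. Hence $\|\Xi_s-1\|\le C\kappa^2$. Put
$$\xi_s=\mathbb E[\Xi_s|\mathcal F_{s+1}]-\mathbb E[\Xi_s|\mathcal F_s],\qquad \Gamma_s=\mathbb E[\Gamma|\mathcal F_s],\qquad Q=N^{-1/2}\Psi_s\Gamma_s^{-1/2}, \tag{24}$$
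where $\Psi_s$ is the evolved source. By (17), $Q^\dagger Q=1+O(\kappa^2)$ and
$$\Gamma_{s+1}=\Gamma_s^{1/2}(1+Y)\Gamma_s^{1/2},\qquad Y=Q^\dagger\xi_sQ,\qquad \|Y\|\le\tfrac12.$$
Let $P=QQ^\dagger$ and $n_x={\rm Tr}\,P_{xx}$, and write $\mathbb E_s$ for the expectation given $\mathcal F_s$. Revealing the links one at a time gives
$$\mathbb E_s({\rm Tr}\,Y)^2\le C\kappa^4\sum_xn_x^2. \tag{25}$$

We need a lower bound on $\mathbb E_s{\rm Tr}\,Y^2$. Orient each spatial plaquette $\mathfrak p$ of layer $s+1$. In $L^2$ of the links of this layer, let $\Pi_{\mathfrak p}$ project onto the span of the products of one matrix element from each of the four oriented links of $\mathfrak p$. These projections are mutually orthogonal. The projection $\Pi_{\mathfrak p}$ annihilates every pair that misses a link of $\mathfrak p$, and it annihilates the reversed loop.

The surviving pairs with $e\le4$ come from $\sum_{i+j=4}(B/\bar z)^i(-B/z)^j$. They contribute $\pm\kappa^4(1+O(\kappa))X_{\mathfrak p}$ to $\Pi_{\mathfrak p}\xi_s$. Here $X_{\mathfrak p}$ is block diagonal, and its block $X_x$ at a corner $x$ is the plaquette matrix based at $x$. For two distinct corners we can write $X_x=VV'$ and $X_y=V'V$ with independent Haar matrices $V,V'$. This gives
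$$\mathbb E_s{\rm Tr}\,X_xP_{xy}X_y^\dagger P_{yx}=N_c^{-2}\,{\rm Tr}\,P_{xy}P_{yx}\ge0.$$
For $x=y$ the corresponding value is $n_x^2/N_c$. Thus
$$\mathbb E_s\|Q^\dagger X_{\mathfrak p}Q\|_{\rm HS}^2\ge N_c^{-1}\sum_{x\in\mathfrak p}n_x^2.$$

The pairs with $e\ge5$ contribute at most $\sum_{e\ge5}(C\kappa)^e\sum_xn_x$ to the $L^2$ norm of $\|\Pi_{\mathfrak p}Y\|_{\rm HS}$, where $x$ lies within distance $2e+2$ of $\mathfrak p$. The $\ell^2$ norm of this bound over $\mathfrak p$ is at most $C\kappa^5(\sum_xn_x^2)^{1/2}$. Bessel's inequality now gives $\mathbb E_s{\rm Tr}\,Y^2\ge c\kappa^8\sum_xn_x^2$.

Since $\sum_xn_x\ge k/2$, it follows from (25) that for $k\ge k_0$
$$\mathbb E_s\big[{\rm Tr}\,Y^2-k^{-1}({\rm Tr}\,Y)^2\big]\ge c_*k^2/v.$$
For positive numbers not exceeding $3/2$, the arithmetic mean exceeds the geometric mean by at least one third of their variance [23]. Applying this to the eigenvalues of $1+Y$, we get $\mathbb E_s\det(1+Y)^{1/k}\le1-c_*k/v$. Iteration over $s$ gives
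$$\mathbb E(\det\Gamma)^{1/k}\le Ce^{-c_*kt/v}.$$
Finally, (23) gives $\det\Gamma\ge\sigma_k^{2k}|\det G_k|^2$, where $G_k$ is a $k\times k$ Ginibre matrix independent of $\sigma$. Jensen's inequality gives $\mathbb E|\det G_k|^{2/k}\ge c$. ∎

In particular, the laws of $\sigma$ are tight in $\ell^1$.

## IV. From Slabs to Dirac Eigenvalues

### A. A Layer of Temporal Links is a Ginibre Matrix

Consider two independent slabs with lengths between $\delta v$ and $\tau v$. Join the end of slab 1 to the beginning of slab 2 by a layer $U$ of Haar links. Let $\mathsf g_1$ be the last diagonal block of $(D+m)^{-1}$ on slab 1, and $\mathsf g_2$ the first diagonal block on slab 2. Solving for the field on the two adjacent layers shows that the joined slab has the normalized propagator
$$\hat S_2J\hat S_1,\qquad J=A^{1/2}\,U\,(1+\mathsf g_1U^\dagger\mathsf g_2U)^{-1}, \tag{26}$$
up to the gauge transformation that removes $U$.

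Expand $J=\sum_{e,x}J_{e,x}$, where $J_{e,x}$ collects the walks of $e+1$ steps that start at $x$. Its norm is at most $2(8\kappa)^e$, and it depends on the links within distance $e$ of $x$. Multiplying $U$ by $e^{2\pi i/N_c}$ multiplies each $J_{e,x}$ by the same phase. Since $N_c\ge3$, the $U$-averages of $J_{e,x}$ and of $J_{e,x}\otimes J_{e',x'}$ vanish. Given the slabs, terms at distant sites are independent. For any vectors $\chi,\psi$ that do not depend on $U$, we conclude that
$$\mathbb E_U|\chi^\dagger J\psi|^2\le C\sum_{x,y}2^{-|x-y|}|\chi(y)|^2|\psi(x)|^2. \tag{27}$$

Let $X$ be a matrix depending on slab 1 and $\tilde X$ one depending on slab 2. Assume that the means of ${\rm Tr}(XX^\dagger)_{xx}$ and ${\rm Tr}(\tilde X\tilde X^\dagger)_{xx}$ do not depend on $x$. Then (27) gives
$$\mathbb E\|\tilde X^\dagger JX\|_{\rm HS}^2\le\frac CN\,\mathbb E\|\tilde X\|_{\rm HS}^2\;\mathbb E\|X\|_{\rm HS}^2. \tag{28}$$
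Let $J_R$ be the sum of the terms with $e\le R$. The same bounds hold for $J-J_R$ with an extra factor $2^{-R}$. They hold for $J(z)-J(m)$ with an extra factor $|z-m|^2$.

Write the singular value decompositions as $\hat S_i=\sqrt N\,u_i\sigma^{(i)}\tilde u_i^\dagger=X_i\tilde X_i^\dagger$, where
$$X_i=N^{1/4}u_i(\sigma^{(i)})^{1/2},\qquad \tilde X_i=N^{1/4}\tilde u_i(\sigma^{(i)})^{1/2}.$$
Put $\mathcal X=\tilde X_2^\dagger JX_1$. We may also join the end of slab 2 to the beginning of slab 1 by an independent layer $U'$. This defines $J'$ and $\mathcal X'=\tilde X_1^\dagger J'X_2$.

**Lemma 6.** *Along a subsequence on which $\sigma^{(1)}$ and $\sigma^{(2)}$ converge in law in $\ell^1$, we have, jointly with them and in the Hilbert–Schmidt topology,*
$$\mathcal X\Rightarrow(\sigma^{(2)})^{1/2}\,G\,(\sigma^{(1)})^{1/2},\qquad \mathcal X'\Rightarrow(\sigma^{(1)})^{1/2}\,G'\,(\sigma^{(2)})^{1/2}.$$
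*The limits $\sigma^{(1)},\sigma^{(2)}$ and the Gaussian arrays $G,G'$ are independent.*

*Proof.* We first calculate the covariance. Fix $R$. From four independent Gaussian sources form
$$\psi=\hat S_1\psi_0,\quad\psi'=\hat S_1\psi_0',\quad\chi=\hat S_2^\dagger\chi_0,\quad\chi'=\hat S_2^\dagger\chi_0'.$$
Then
$$\mathbb E_U\big[\chi^\dagger J_R\psi\;\overline{\chi'^\dagger J_R\psi'}\big]=\psi'^\dagger O\psi,\qquad O=\mathbb E_U\big[J_R^\dagger\chi'\chi^\dagger J_R\big].$$
Condition on slab 2 and its sources. The terms of $O$ that start at sites more than $2R$ apart vanish, and a gauge transformation of slab 1 can be absorbed in $U$. So $O$ is a local observable of slab 1. By Lemma 3 its bounds satisfy $\mathbb E\|\alpha\|^2\le C_*v$. Lemma 4 therefore replaces $N^{-1}\psi'^\dagger O\psi$ by $\langle O\rangle N^{-1}\psi'^\dagger\psi$, with an error $C_*L^{-1/2}$ in $L^2$.

Next,
$$\langle O\rangle=N^{-1}\chi^\dagger O'\chi',\qquad O'=\frac{N\,\mathbb E_{1,U}\big[J_R\hat S_1\hat S_1^\dagger J_R^\dagger\big]}{\mathbb E\|\hat S_1\|_{\rm HS}^2},$$
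where $\mathbb E_{1,U}$ averages over slab 1 and $U$. For the same reasons, $O'$ is a local observable of the reversed slab 2, with $\alpha\le C_*$. A second application of Lemma 4 gives $\mathbb E|\mathcal E|^2\le C_*/L$ for
$$\mathcal E=\frac1N\mathbb E_U\big[\chi^\dagger J_R\psi\;\overline{\chi'^\dagger J_R\psi'}\big]-c_R\,\frac{\chi^\dagger\chi'}N\,\frac{\psi'^\dagger\psi}N,\qquad c_R=\frac{N\,\mathbb E\|\hat S_2J_R\hat S_1\|_{\rm HS}^2}{\mathbb E\|\hat S_1\|_{\rm HS}^2\,\mathbb E\|\hat S_2\|_{\rm HS}^2}. \tag{29}$$
By Lemma 1, $N^{-1}\mathbb E\|\hat S\|_{\rm HS}^2\to1$ for each of the two slabs and for the joined slab. With (26) and (28) this gives $c_R=1+O(2^{-R/2})+o(1)$.

The error $\mathcal E$ is linear or antilinear in each of the four sources. Its mean square over the sources is the sum of the squared moduli of its coefficients, and this sum bounds $|\mathcal E|^2$ at any four unit vectors. We may thus take singular vectors as the sources. It follows that, given the slabs, the variables
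$$y_{jk}=\sigma_j^{(2)}\,\sqrt N\,(\tilde u_2^\dagger J_Ru_1)_{jk}\,\sigma_k^{(1)}$$
have covariance $c_R(\sigma_j^{(2)}\sigma_k^{(1)})^2\delta_{jj'}\delta_{kk'}+o(1)$ in probability. Their means and their unconjugated second moments vanish.

Given the slabs, each $y_{jk}$ is a sum over $x$ of centered, $2R$-dependent terms. The term at $x$ is bounded by
$$C_*N^{-1/2}\sum_{|y-x|\le R}\big[{\rm Tr}(\hat S_2^\dagger\hat S_2)_{yy}\;{\rm Tr}(\hat S_1\hat S_1^\dagger)_{xx}\big]^{1/2}.$$
By Lemma 3 and the independence of the slabs, the sum of the third powers of these bounds has mean at most $C_*N^{-1/2}$. For a centered field with a fixed dependence range and a sum of variance one, the Kolmogorov distance of the sum to the normal law is at most a constant times the sum of the third absolute moments [24]. Apply this to real linear combinations of the $y_{jk}$; a combination whose variance tends to zero tends to zero itself. Any finite set of the $y_{jk}$ is therefore conditionally Gaussian in the limit, with the covariance found above.

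It remains to remove the truncations. By (28) and Lemma 5, replacing $J_R$ by $J$ changes $\mathcal X$ by at most $C_*2^{-R}$ in mean square norm. The rows and columns with $\sigma<\vartheta$ are selected by spectral projections, which are translation covariant, so (28) applies to them too. Their mean square norm is at most $C_*\sum_k\min(\vartheta,C_*e^{-c_*k})$, which tends to zero with $\vartheta$. With probability close to one, the other entries lie in a fixed finite block, where we divide $y_{jk}$ by $(\sigma_j^{(2)}\sigma_k^{(1)})^{1/2}$. Let $L\to\infty$, and then $R\to\infty$ and $\vartheta\to0$.

The same argument applies to $\mathcal X'$. Given the slabs, $\mathcal X$ and $\mathcal X'$ are independent. ∎

### B. The Law of the Singular Values

The following statement is proved in Appendix B.

**Lemma 7.** *There are constants $a,b$ satisfying (6) such that, if $t/v\to\delta\in(0,1)$,*
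$$\limsup_{L\to\infty}\Big(\Big|{\rm Var}\sum_j\sigma_j^2-a\delta\Big|+\Big|\mathbb E\sum_j\sigma_j^4-b\delta\Big|\Big)\le C_*\delta^{3/2},$$
*with $C_*$ independent of $\delta$.*

For a positive $k\times k$ matrix let $\Delta_j$ be its leading principal minors, with $\Delta_0=1$. Put $\ell_j=\log(\Delta_j/\Delta_{j-1})$.

**Lemma 8.** *Let $\sigma$ be a subsequential limit for slabs with $t/v\to\tau$, and let $\Gamma=G^\dagger\sigma^2G$ be $k\times k$. Then the $\ell_j(\Gamma)$ are jointly Gaussian, with*
$$\mathbb E\,\ell_j=-\tfrac12a\tau-(j-\tfrac12)b\tau,\qquad {\rm Cov}(\ell_i,\ell_j)=a\tau+b\tau\,\delta_{ij}. \tag{30}$$

*Proof.* By (26) and Lemma 6, the limiting singular values of two joined slabs are those of $\sigma^{(2)}G'\sigma^{(1)}$. Write $G^\dagger(\sigma^{(1)})^2G=\mathsf R^\dagger\mathsf R$ with $\mathsf R$ upper triangular. Given $\sigma^{(1)}G$, the matrix $G'\sigma^{(1)}G$ has the law of $G''\mathsf R$. So the joined slab has $\Gamma\overset d=\mathsf R^\dagger\Gamma^{(2)}\mathsf R$, with $\Gamma^{(2)}$ independent of $\mathsf R$. Under this operation the leading minors multiply and the vectors $\ell$ add.

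Divide the slab into $n$ almost equal parts and pass to a further subsequence. Then $\ell(\Gamma)$ has the law of a sum of $n$ independent vectors $\ell(1+Y)$. Put $\delta=\tau/n$. Lemma 3 gives uniform integrability of the second moments. Together with Lemma 7 and Wick's formula it yields
$$\mathbb EY=0,\qquad\mathbb E\|Y\|^{5/2}\le C_*\delta^{5/4},\qquad\mathbb E\,Y_{ij}Y_{i'j'}=\delta\,(a\,\delta_{ij}\delta_{i'j'}+b\,\delta_{ij'}\delta_{ji'})+o(\delta).$$
The event $\|Y\|>\frac12$ has probability $O(\delta^{5/4})$ and contributes $O(\delta^{5/4})$ to the first two moments of $Y$. On its complement,
$$\ell_j(1+Y)=Y_{jj}-\tfrac12Y_{jj}^2-\sum_{i<j}|Y_{ij}|^2+O(\|Y\|^3).$$
The Lindeberg central limit theorem gives (30) as $n\to\infty$. ∎

### C. The Fermion Determinant

We now put $\mu=m_\pi/2$ and $z=m+2w/(m_\pi'T)$, with $w$ in a compact set. Divide the lattice into two slabs of $T/2$ layers and fix the temporal gauge in each. The spatial links and the two remaining temporal layers $U,U'$ are still independent and Haar distributed. We pass to a subsequence as in Lemma 6.

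Conjugation by $e^{\mu t}$ moves the chemical potential to $U'$. Then $D+z$ is the operator of the joined slab plus two corner blocks, namely $e^{\mu T}U'$ at $(1,T)$ and $-e^{-\mu T}U'^\dagger$ at $(T,1)$. Let $\mathcal G$ be the inverse of the operator of the joined slab. Taking a Schur complement shows that, up to a factor without zeros, $\det(D+z)$ equals
$$\det\Big(1+U'\mathcal G_{TT}\big(1-e^{-\mu T}U'^\dagger\mathcal G_{1T}\big)^{-1}U'^\dagger\mathcal G_{11}+e^{\mu T}U'\mathcal G_{T1}\Big).$$

By the hopping expansion, $\mathcal G_{1T}$ is $O((C\kappa)^T)$ in norm. Up to errors of the same size, $\mathcal G_{11}$ and $\mathcal G_{TT}$ are the corresponding blocks of the separate slabs. By (15), $e^{\mu T}\lambda^{T/2}\to1$. The points (7) are therefore the zeros of the analytic function
$$f_L(w)=\det\big(1+(1+o(1))\,\tilde J'(z)\,\hat S_2(z)\,J(z)\,\hat S_1(z)\big),\qquad \|\tilde J'-J'\|=O((C\kappa)^T), \tag{31}$$
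where $o(1)$ is a deterministic scalar.

To find the dependence on $w$, note that (14) and (15) give $N^{-1}\mathbb E\,{\rm Tr}\,\hat S_i(z)^\dagger\hat S_i(z')\to e^{-(\bar w+w')/2}$. Hence the difference $\Lambda_i=\hat S_i(z)-e^{-w/2}\hat S_i(m)$ satisfies $N^{-1}\mathbb E\|\Lambda_i\|_{\rm HS}^2\to0$. For every $k$, its trace norm obeys
$$\|\Lambda_i\|_{\rm tr}\le\sqrt{2k}\,\|\Lambda_i\|_{\rm HS}+C_*\sqrt N\sum_{j>k}\big(\sigma_j(z)+\sigma_j(m)\big).$$
By Lemma 5, $N^{-1/2}\mathbb E\|\Lambda_i\|_{\rm tr}\to0$.

Factor $\Lambda_i=X_i^\Lambda\tilde X_i^{\Lambda\dagger}$ by splitting its singular values evenly. Then $\hat S_i(z)=X_i(z)\tilde X_i(z)^\dagger$, with the block rows
$$X_i(z)=(e^{-w/2}X_i,\;X_i^\Lambda),\qquad\tilde X_i(z)=(\tilde X_i,\;\tilde X_i^\Lambda).$$
By cyclicity, the matrix product in (31) may be replaced by the product of $\tilde X_1(z)^\dagger\tilde J'(z)X_2(z)$ and $\tilde X_2(z)^\dagger J(z)X_1(z)$. By (28), both factors have bounded mean square Hilbert–Schmidt norm. In that norm they differ by $o(1)$ from $e^{-w/2}\mathcal X'$ and $e^{-w/2}\mathcal X$, bordered by zeros. The determinant is continuous in trace norm. By Lemma 6, the finite dimensional distributions of $f_L$ converge to those of
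$$f(w)=\det\Big(1+e^{-w}\,(\sigma^{(1)})^{1/2}G'\sigma^{(2)}G\,(\sigma^{(1)})^{1/2}\Big). \tag{32}$$

The same bounds and the inequality $|\det(1+X)|\le e^{\|X\|_{\rm tr}}$ give $\mathbb E\log^+|f_L(w)|\le C_*$, locally uniformly in $w$. Since $\log^+|f_L|$ is subharmonic, the suprema of $|f_L|$ on compact sets are tight. By Montel's theorem $f_L\Rightarrow f$ as random analytic functions. The limit tends to $1$ as ${\rm Re}\,w\to\infty$, so it does not vanish identically. By Hurwitz's theorem the zeros of $f_L$ converge in distribution to those of $f$.

### D. Evaluation of the Limit

We approximate (32) by a finite matrix whose eigenvalue law is explicit. Let $\Gamma^{(i)}=G_i^\dagger(\sigma^{(i)})^2G_i$ be $k\times k$, and let $V_1,V_2$ be independent Haar matrices in $U(k)$. Put
$$\mathsf M_k=V_2\,(\Gamma^{(2)})^{1/2}\,V_1\,(\Gamma^{(1)})^{1/2}.$$

As $k\to\infty$, the singular values $s^{(i)}$ of $\sigma^{(i)}G_i/\sqrt k$ converge to $\sigma^{(i)}$ in $\ell^1$, in probability. Indeed, the first $n$ rows of $G_i/\sqrt k$ become orthonormal. The other rows of $\sigma^{(i)}G_i/\sqrt k$ have conditional mean trace norm at most $\sum_{j>n}\sigma_j^{(i)}$.

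After diagonalizing the $\Gamma^{(i)}$, we see that $\mathsf M_k$ has the eigenvalues of the product of
$$(s^{(1)})^{1/2}\sqrt k\,V'(s^{(2)})^{1/2}\qquad\text{and}\qquad(s^{(2)})^{1/2}\sqrt k\,V(s^{(1)})^{1/2},$$
with independent Haar matrices $V,V'$. The entries of $\sqrt k\,V$ have unit variance, and its finite corners converge to Ginibre matrices. Both factors thus converge in law in Hilbert–Schmidt norm, and $\det(1+e^{-w}\mathsf M_k)\Rightarrow f(w)$.

The law of $\mathsf M_k$ is invariant under left and right multiplication by $U(k)$. By the additivity in the proof of Lemma 8, the vector $\ell(\mathsf M_k^\dagger\mathsf M_k)$ has the law (30). A bi-invariant probability law on $GL(k,\mathbb C)$ is determined by its spherical transform, which is the mean of a product of complex powers of the minors $\Delta_j$ [20, 25]. It is therefore determined by the law of $\ell$.

We can exhibit such a law. Let $\mathsf B_t$ solve
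$$d\mathsf B=2^{-1/2}\,d\mathsf W\,\mathsf B-\tfrac k4\mathsf B\,dt,\qquad\mathsf B_0=1,$$
where $\mathsf W$ is a $k\times k$ matrix of independent complex Brownian motions with $\mathbb E|\mathsf W_{ij}(t)|^2=t$. Its multiplicative increments are independent and invariant under unitary conjugation. They satisfy the moment conditions in the proof of Lemma 8 with $a=0$ and $b=1$, so (30) holds for $\mathsf B_t^\dagger\mathsf B_t$ with these values. It follows that
$$\mathsf M_k\overset d=e^{\Theta}\,V\mathsf B_\gamma,\qquad\gamma=b\tau,$$
where $\Theta$, the Haar matrix $V$ and $\mathsf B_\gamma$ are independent.

The diffusion is elliptic, so $V\mathsf B_\gamma$ has a bi-invariant density. Let $\mathsf H(r)$ be the integral of this density over the upper triangular matrices with positive diagonal $r_1,\dots,r_k$. By the QR decomposition, the variables $r_j=e^{\ell_j/2}$ have a density proportional to $\mathsf H(r)\prod_jr_j^{2(k-j)+1}$. Comparison with (30) at $a=0$ gives
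$$\mathsf H(r)\propto\prod_jr_j^{-2k-1}\,e^{-2(\log r_j)^2/\gamma}.$$
By the Schur decomposition, the eigenvalues $\zeta_j$ have a density proportional to $\mathsf H(|\zeta|)\prod_{i<j}|\zeta_i-\zeta_j|^2$.

This law is determinantal, and the monomials are orthogonal. In the variable $\zeta=-e^w$ its kernel is (5) with the sum restricted to its first $k$ terms. These kernels converge locally uniformly to $K_\gamma$. Hence the zeros of $f$ have the law of $\Theta+\mathcal P_{b\tau}$. This law does not depend on the subsequence, which proves the Theorem. ∎

For the Corollary, let $\gamma=b\tau\to0$. The sum in $\gamma K_\gamma(\sqrt\gamma u,\sqrt\gamma u')$ is a Riemann sum. It converges locally uniformly to (8), up to a conjugation that does not affect determinants. The period $2\pi/\sqrt\gamma$ diverges, and $\Theta/\sqrt\gamma$ converges to a centered Gaussian variable of variance $a/4b$. Convergence in distribution is metrizable, so a diagonal argument provides $T(L)$. As the real parts of $u$ and $u'$ are translated to $-\infty$, the kernel (8) becomes the Ginibre kernel. A second diagonal argument provides $R_L$. ∎

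## V. Conclusions and Outlook

We have obtained a non-Hermitian random matrix process directly from a four-dimensional lattice gauge theory with three or more colors. The edge lies at $m_\pi=2\mu$ to microscopic accuracy. Its correlations are determinantal, and its density factorizes as in [1], once a Gaussian translation has been fixed. The translation comes from fluctuations of gauge invariant quantities such as the average plaquette. It occurs on the scale of the eigenvalue spacing and survives in the Ginibre limit.

The restrictions are substantial. We assumed the quenched theory at infinite coupling, large $\mu$, and $T$ comparable to $L^3$. The Corollary covers only sequences along which $T/L^3$ tends to zero sufficiently slowly. The convergence is in distribution, and we have not proved convergence of the correlation functions at finite volume. The chiral density of [1] at the origin and at weak non-Hermiticity is outside the reach of the hopping expansion used here.

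It would be natural to include a small plaquette coupling, for which the slabs are no longer independent. Another open case is $N_c=2$, where $\mathbb E\,U\otimes U\neq0$ and we expect a quaternion process. With fewer than three spatial dimensions, the bound (22) fails.

## Appendix A: Notation

For random variables, $\|\cdot\|_p$ and $\|\cdot\|_2$ are the $L^p$ and $L^2$ norms. Without a subscript, $\|\cdot\|$ is the operator norm of a matrix or the $\ell^2$ norm of a function on $\mathbb Z_L^3$. The Hilbert–Schmidt and trace norms are $\|\cdot\|_{\rm HS}$ and $\|\cdot\|_{\rm tr}$. The symbol $X_{xy}$ denotes an $N_c\times N_c$ block. Distances are graph distances on the torus.

The Fourier transform is $\hat\varphi(q)=\sum_xe^{-iq\cdot x}\varphi(x)$, so that $\|\nabla\varphi\|^2=v^{-1}\sum_q\epsilon(q)|\hat\varphi(q)|^2$. A standard complex Gaussian variable has $\mathbb E|G_{ij}|^2=1$. The arrow $\Rightarrow$ denotes convergence in distribution. The side $L$ is always taken large.

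## Appendix B: Calculation of the Constants $a$ and $b$

We prove Lemma 7. Let $H_s=\lambda^{-s}S(s,0)S(s,0)^\dagger$, and let $\xi_s$ be given by (24) at $z=m$. By (23),
$${\rm Var}\sum_j\sigma_j^2={\rm Cov}(\Gamma_{11},\Gamma_{22}),\qquad \mathbb E\sum_j\sigma_j^4=\mathbb E|\Gamma_{12}|^2.$$
Decomposing $\Gamma$ into its increments over the layers and averaging over the sources, we find
$${\rm Var}\sum_j\sigma_j^2=\sum_{s<t}\frac{\mathbb E({\rm Tr}\,\xi_sH_s)^2}{(AN)^2},\qquad \mathbb E\sum_j\sigma_j^4=\sum_{s<t}\frac{\mathbb E\,{\rm Tr}(\xi_sH_s)^2}{(AN)^2}+O(1/v). \tag{B1}$$

**The entries of $H_s$ depend mainly on the last layers.** For a unit source on one site put $I_t=\sum_x\theta_t(x)^2$. Summing (21) over $x_0$ gives
$$I_t\le C(1+\kappa^2t)^{-3/2}+\frac Cv+\sum_{s<t}\Big(g_{t-s}+\frac{C\kappa^4}v\Big)I_s.$$
Sum this inequality over time, first with weight $1$ and then with the subadditive weight $\min(s/n,1)$. By (22), for $t\le v$,
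$$\sum_{s\le t}I_s\le C\kappa^{-2},\qquad\sum_{n\le s\le t}I_s\le C_*\big(n^{-1/2}+t/v\big). \tag{B2}$$

Let $H_s^{(n)}=\lambda^{-n}S(s,s-n)S(s,s-n)^\dagger$. In the reversed slab, an entry of $H_s$ equals $\psi_s^\dagger\psi_s'$ for two point sources. The same entry of $H_s^{(n)}$ equals $\psi_n^\dagger\psi_n'$. Lemma 2 with $\varphi=1$ and (B2) bound the distance of each from its conditional mean given $\mathcal F_u$.

For $u=0$ the conditional mean is the corresponding entry of $(1+O(\kappa^2))\mathbb 1$. For $u=\lfloor n/2\rfloor$, the operators $\Xi_u$ for the final times $s$ and $n$ differ by $O(2^{-n/2})$ in norm, by (14) and (18). Thus, for $n\le s\le v$ and for every entry,
$$\big\|(H_s-1)_{ij}\big\|_2\le C\kappa,\qquad\big\|(H_s-H_s^{(n)})_{ij}\big\|_2^2\le C_*\big(n^{-1/2}+s/v\big). \tag{B3}$$

**Existence of the constants.** Expand both factors $\xi_s$ in (B1) into pairs of walks. Only pairs with $e\ge2$ occur. Given $\mathcal F_s$, two such terms are centered, and they are independent unless they share a link of layer $s+1$.

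By translation invariance, $v^{-1}\mathbb E({\rm Tr}\,\xi_sH_s)^2$ is therefore a sum of terms anchored at the origin, with total weight $(C\kappa)^{e+e'}$ for given excesses $e,e'$. Each term is the mean of a product of two entries of $H_s$, a bounded function of finitely many links, and two constants $\varphi_r=A+O(3^{r-t})$. The same holds for $v^{-1}\mathbb E\,{\rm Tr}(\xi_sH_s)^2$.

By (B3), replacing $H_s$ by $H_s^{(n)}$ changes these sums by at most $C_*(n^{-1/2}+\delta)^{1/2}$. For fixed $n$, the new sums are absolutely convergent sums over walks. They converge as $L\to\infty$, uniformly for $L\le s\le t-L$, to limits that depend neither on $s$ nor on $\delta$. After division by $(AN_c)^2$, call these limits $a_n$ and $b_n$.

Since $\delta$ can be taken arbitrarily small, $a_n$ and $b_n$ are Cauchy sequences. We define $a$ and $b$ as their limits. The remaining $2L$ values of $s$ contribute $O(L/v)$ to (B1). This proves the estimate in Lemma 7.

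**The leading order.** The pairs with $e=2$ contribute $(1+O(\kappa^2))\,\kappa^2(B_{s+1}^2+6)$ to $\xi_s$. By the first bound in (B3), we may keep only these pairs and replace $H_s$ by $1$. The resulting error in $a$ and $b$ is $O(\kappa^5)$.

The operator $B^2+6$ is the sum over the $30v$ paths of two steps that do not backtrack. Distinct paths are orthogonal in the mean, and none is closed. Hence $\mathbb E\,{\rm Tr}(B^2+6)^2=30N_cv$ and ${\rm Tr}(B^2+6)=0$. This gives
$$b=\frac{30\kappa^4}{N_c}+O(\kappa^5),\qquad a=O(\kappa^5).$$

**Positivity of $a$.** The traces ${\rm Tr}\,U_{\mathfrak p}$ of the $3v$ oriented spatial plaquettes of layer $s+1$ are orthonormal. The operator $H_s$ is independent of this layer, and its mean is $(1+O(\kappa^2))\mathbb 1$. The plaquette expansion in the proof of Lemma 5 therefore gives
$$\mathbb E\big[{\rm Tr}(\xi_sH_s)\,\overline{{\rm Tr}\,U_{\mathfrak p}}\big]=\pm4\kappa^4+O(\kappa^5).$$
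By Bessel's inequality,
$$a\ge\frac{48\,\kappa^8}{N_c^2}\,(1+O(\kappa))>0.$$
This completes the proof of Lemma 7. ∎
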